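# Minimax-Optimal Finite-Time Bounds for Stabilized Projected Two-Time-Scale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear two-time-scale stochastic approximation with iterates confined to low-dimensional subspaces. The error bound of Bai, Doan and Romberg requires a stable projected system, and its constants blow up for unfavorable subspaces. We add a residual correction with six scalar parameters, keeping the oracle, the subspaces, constant step sizes and Polyak–Ruppert averaging. The resulting bound holds for every pair of subspaces, and each of its approximation and statistical constants is optimal up to a universal factor. For dissipative systems with condition number $\kappa$, the approximation constant drops from $\kappa^2$ to $\kappa$, and no algorithm achieves $\kappa-2$. More generally, for every bounded class of invertible systems closed under rotations and direct sums, six parameters suffice to approach the best approximation constants of any algorithm.

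## I. Introduction

Two-time-scale stochastic approximation (TTSA) solves a pair of coupled equations from noisy evaluations, using a different step size for each unknown [2], [3]. A standard example is gradient temporal-difference (GTD) learning [4]. In large problems both unknowns are restricted to subspaces. The error then has an approximation part, caused by the restriction, and a statistical part, caused by the noise.

Bai, Doan and Romberg [1] bound both parts for projected TTSA with Polyak–Ruppert (PR) averaging. They assume that the original and the projected systems are both stable. The first property does not imply the second, because projection can destroy the stability of the Schur complement. Even a well-conditioned problem can therefore have arbitrarily large constants. We show that this defect belongs to the update rule, and we determine which constants are unavoidable.

**Main Contributions.** We analyze a stabilized form of projected TTSA and prove three results.

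1. The error bound holds **without projected stability**, coupling invertibility or separation of the step sizes, and it allows state-dependent noise. Its constants are optimal (Theorems 1 and 4).
2. For dissipative systems, the worst-case approximation constant **improves quadratically**, while the statistical constant remains optimal (Theorems 2 and 4).
3. The stabilized family is **universally optimal**. If any algorithm attains given constants on a closed class of systems, then one member of the family attains them too, within a factor $1+\eta$ in the approximation part and $4/\eta$ in the statistical part (Theorem 3).

The examples in Section IV show that none of these holds for the unmodified iteration.

### A. Related Work

**Projected single-time-scale SA.** Approximation bounds for projected equations appear in [5]–[7]. Mou, Pananjady and Wainwright [8] prove an oracle inequality for PR averaging and a matching lower bound. Their model bounds the noise direction by direction, so its total variance may grow with the ambient dimension. The model of [1] bounds the total variance, and this is what allows us to beat the projected solution. The $L_2$ lower bounds of [9] rely on state aliasing or partial coverage, where the full residual is not observed.

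**Residual methods.** Mixing a projected equation with least squares is an old idea. It underlies Galerkin/least-squares methods [10] and residual and hybrid algorithms [11], [12], and our use of independent samples follows [11]. It is also known that residual minimization has a guarantee for every subspace [13], and the noiseless part of Theorem 1 is a weighted form of that argument. To our knowledge, the constant $\kappa$ in Theorem 2 and the optimality statements in Theorems 3 and 4(a),(b) are new. Our duality argument is in the spirit of optimal recovery [14] and performance estimation [15].

**Two-time-scale SA and PR averaging.** Averaging [16] was extended to TTSA in [17], and finite-time results appear in [18]–[20]. TTSA projected onto polyhedra is studied in [21]. These works control the error relative to the limit of the recursion. They do not compare that limit with the best approximation of an unconstrained solution.

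## II. Stabilized Projected Two-Time-Scale Stochastic Approximation

We seek a root $z^*=(x^*,y^*)\in\mathbb R^n\times\mathbb R^m$ of
$$F(z)=Az-b,\qquad A=\begin{pmatrix}A_{ff}&A_{fs}\\A_{sf}&A_{ss}\end{pmatrix}.$$
Subscripts $x,y$ denote the blocks of an unknown, and $f,s$ those of a residual. Iterates must lie in $\mathcal S=\mathcal X\times\mathcal Y$, where $\mathcal X,\mathcal Y$ are subspaces of dimensions $d,r$. Let $p=d+r\ge1$, and let $U=\mathrm{diag}(U_{\mathcal X},U_{\mathcal Y})$ have orthonormal columns $u_1,\dots,u_p$ spanning $\mathcal S$. Put
$$\Pi=UU^\top,\qquad \hat A=U^\top AU,$$
$$\epsilon_x=\mathrm{dist}(x^*,\mathcal X),\qquad \epsilon_y=\mathrm{dist}(y^*,\mathcal Y),\qquad \epsilon^2=\epsilon_x^2+\epsilon_y^2 .$$
When they exist, $\Delta=A_{ss}-A_{sf}A_{ff}^{-1}A_{fs}$ and $\hat\Delta$ denote the Schur complements of $A$ and $\hat A$.

An oracle call at $z\in\mathcal S$ returns $F(z)+\xi$, where $\xi$ is noise. With $\Gamma=\mathrm{diag}(\alpha I_d,\beta I_r)$, the projected TTSA of [1] is
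$$z_{k+1}=z_k+U\Gamma U^\top\big(F(z_k)+\xi_k\big).\tag{1}$$

Given $\lambda\in\mathbb R^6$, define
$$W=\begin{pmatrix}\lambda_xI+\lambda_{ff}A_{ff}&\lambda_{fs}A_{fs}\\ \lambda_{sf}A_{sf}&\lambda_yI+\lambda_{ss}A_{ss}\end{pmatrix},\qquad V=WU .$$
Each $u_j$ has only one nonzero block. Hence $Wu_j$ is a known linear function of $u_j$ and $Au_j$.

Fix a deterministic $z_0\in\mathcal S$ and an integer $J$. Round $k$ of **stabilized TTSA** has three steps.

1. Average $J^2$ calls at $z_k$ to obtain $\hat F_k$.
2. Average $J$ calls at each of $z_0,z_0+u_1,\dots,z_0+u_p$. The differences estimate $Au_1,\dots,Au_p$, and so give an unbiased estimate $\hat V_k$ of $V$.
3. Update
$$z_{k+1}=z_k-U\Gamma\,\hat V_k^\top\hat F_k.\tag{2}$$

The choice $W=-I$ gives a batched form of (1). Only inner products with the blocks of $\hat F_k$ are needed, so $\hat V_k$ is never stored.

**Main focus.** We bound the error of the PR average $\bar z=(\bar x,\bar y)=K^{-1}\sum_{k<K}z_k$ in terms of the *total* number of oracle calls,
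$$T=K\big(J^2+(p+1)J\big).$$

### A. Technical Assumptions

**Assumption 1.** A root $z^*$ exists, and $Av\ne0$ for every nonzero $v\in\mathcal S$.

**Assumption 2.** Conditionally on the past, the noise of a call at $z$ has mean zero, and
$$\mathbb E\|\xi_f\|^2\le C_f+C_0\|z-z^*\|^2,\qquad \mathbb E\|\xi_s\|^2\le C_s+C_0\|z-z^*\|^2 .$$

Assumption 1 holds for all subspaces when $A$ is invertible, and in particular under the first assumption of [1]. The noise assumption of [1] is the case $C_0=0$. Its other two assumptions are not needed.

Each upper bound below supplies a number $\nu>0$ with $\langle Wv,Av\rangle\ge\nu\|v\|^2$ on $\mathcal S$. Any smaller $\nu$ may also be used. Throughout, the step sizes of (2) satisfy
$$0<\beta\le\alpha\le\frac{\nu}{\|W\|^2\|A\|^2}.\tag{3}$$

## III. Main Results

We first fix the baseline. The constants printed in [1, Theorem 1] need correction. The approximation constants use $I-A_{ff}$ and $I-A_{ss}$ where the root equation gives $A_{ff}$ and $A_{ss}$, the projected Schur complement has the wrong sign, and a transient term is omitted. Section IV-A gives a counterexample. The telescoping method of [1] yields the following valid bound.

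**Proposition 1.** *Let Assumptions 1–2 hold with $C_0=0$, and let $I+\Gamma\hat A$ have spectral radius below one. Put $G=\hat A^{-1}$ and $N=GU^\top A(I-\Pi)$. The PR average of $T$ iterates of (1) satisfies*
$$\mathbb E\|\bar x-x^*\|^2\le\epsilon_x^2+\big(\|N_{xx}\|\epsilon_x+\|N_{xy}\|\epsilon_y\big)^2+\frac{\big(\|G_{xf}\|\sqrt{C_f}+\|G_{xs}\|\sqrt{C_s}\big)^2}{T}+O\Big(\frac{\epsilon}{T}+T^{-3/2}\Big),$$
*and likewise for $\bar y$.*

Our bounds for (2) hold for all $K\ge1$ and $J\ge c$, with remainder
$$R_T=c\left[\frac{\epsilon^2+1/T}{\sqrt J}+\frac{J^{9/2}}{T^2}\right].$$
Here $c$ depends only on $p,\lambda,\nu,\alpha,\beta,C_f,C_s,C_0$, on upper bounds for $\|A\|$ and $\|z_0-z^*\|$, and on the parameters named in each statement. It has no other dependence on $n,m,\mathcal X,\mathcal Y$. Taking $J\asymp T^{1/5}$ gives $R_T=O(T^{-1/10})(\epsilon^2+1/T)$, so the remainder does not affect any leading constant.

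For a pair $w=(w_1,w_2)\ge0$ and a block vector $v=(v_1,v_2)$, write $|v|_w^2=w_1\|v_1\|^2+w_2\|v_2\|^2$. For $w=(w_f,w_s)>0$, define
$$\chi_x=\max_{v\in\mathcal S,\ |Av|_w\le1}\|v_x\|^2,\qquad \chi_y=\max_{v\in\mathcal S,\ |Av|_w\le1}\|v_y\|^2,$$
$$\Psi_T=w_f\Big[(\|A_{ff}\|\epsilon_x+\|A_{fs}\|\epsilon_y)^2+\frac{C_f}T\Big]+w_s\Big[(\|A_{sf}\|\epsilon_x+\|A_{ss}\|\epsilon_y)^2+\frac{C_s}T\Big].$$

**Theorem 1.** *Let Assumptions 1–2 hold. Take $W=\mathrm{diag}(w_fI,w_sI)A$ and $\nu=1/(\chi_x+\chi_y)$. Then*
$$\mathbb E\|\bar x-x^*\|^2\le\epsilon_x^2+\chi_x\Psi_T+R_T,\qquad \mathbb E\|\bar y-y^*\|^2\le\epsilon_y^2+\chi_y\Psi_T+R_T.\tag{4}$$
*In particular, scale $F$ so that the four blocks of $A$ have norm at most one. Suppose that $\|A_{ff}^{-1}\|\le\kappa_f$ and $\|\Delta^{-1}\|\le\kappa_s$, with $\kappa_f,\kappa_s\ge1$. Then, with $w=(\kappa_f^2,1)$ and for all subspaces $\mathcal X,\mathcal Y$,*
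$$\begin{aligned}
\mathbb E\|\bar x-x^*\|^2&\le21\kappa_f^4\kappa_s^2(\epsilon_x^2+\epsilon_y^2)+\frac{5\kappa_f^2\kappa_s^2(\kappa_f^2C_f+C_s)}T+R_T,\\
\mathbb E\|\bar y-y^*\|^2&\le9\kappa_f^2\kappa_s^2(\epsilon_x^2+\epsilon_y^2)+\frac{2\kappa_s^2(\kappa_f^2C_f+C_s)}T+R_T.
\end{aligned}\tag{5}$$
*For given subspaces, (5) also holds if $\kappa_f,\kappa_s$ instead bound $\|\hat A_{ff}^{-1}\|$ and $\|\hat\Delta^{-1}\|$.*

**Remark 1.** Proposition 1 depends on the projected margins, which can vanish. In (5) one may use the projected margins or those of the original system, whichever are better.

**Theorem 2.** *Let Assumption 2 hold. Suppose that $A$ is dissipative, meaning that $\langle z,Az\rangle\le-\mu\|z\|^2$ for all $z$ and some $\mu>0$, and that $\|A\|\le\kappa\mu$. Take $W=-I+A/(\kappa\mu)$ and $\nu=\mu$. Then, for all $\mathcal X,\mathcal Y$,*
$$\mathbb E\|\bar z-z^*\|^2\le\kappa\,(\epsilon_x^2+\epsilon_y^2)+\frac{C_f+C_s}{\mu^2T}+R_T.\tag{6}$$

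**Remark 2.** This class includes strongly convex–concave quadratic saddle problems. On it, the projected solution targeted in [1] and [8] has worst-case constant $\kappa^2$, the constant of Céa's lemma [5]. Pure residual minimization has worst-case constant at least $\kappa^2/4$ (Section IV-A). Their combination improves on both by a factor of order $\kappa$.

We now compare with arbitrary algorithms. An *algorithm* makes $T$ adaptive, possibly randomized, calls in $\mathcal S$ and returns $\hat z\in\mathcal S$. It may know $T$, the subspaces, the noise levels and a class $\mathcal C$ containing $A$.

Let $a,B,L$ be nonnegative pairs. We call $(B,L)$ *attainable on $\mathcal C$ for the loss $a$* if some algorithm satisfies, for all $A\in\mathcal C$ and all $\mathcal X,\mathcal Y,C_f,C_s$,
$$\mathbb E|\hat z-z^*|_a^2\le B_x\epsilon_x^2+B_y\epsilon_y^2+\frac{L_fC_f+L_sC_s}T+o(1)\Big(\epsilon^2+\frac1T\Big)\tag{7}$$
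as $T\to\infty$. The bound must hold uniformly over $\|z^*\|\le1$ and over i.i.d. Gaussian noise obeying Assumption 2 with $C_0=0$.

We call $\mathcal C$ *closed* if it consists of invertible block matrices, of any sizes and of uniformly bounded norm, and is preserved by two operations:

- the map $A\mapsto OAO^\top$, for block-diagonal orthogonal $O$;
- direct sums, taken block by block.

Norm bounds, stability margins, dissipativity, contractivity and saddle structure are all preserved by these operations.

**Theorem 3.** *Let $\mathcal C$ be closed, let $a>0$, and let $(B,L)$ be attainable on $\mathcal C$ for the loss $a$. For every $\eta\in(0,1]$ there is $\lambda\in\mathbb R^6$, depending only on $\mathcal C,a,B,L,\eta$, with the following property. For all $A\in\mathcal C$, all $b,\mathcal X,\mathcal Y$ and all noise obeying Assumption 2, one may take $\nu=\min(a_1,a_2)$, and*
$$\mathbb E|\bar z-z^*|_a^2\le(1+\eta)(B_x\epsilon_x^2+B_y\epsilon_y^2)+\frac4\eta\cdot\frac{L_fC_f+L_sC_s}T+R_T.$$

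**Theorem 4.** *The constants in Theorems 1 and 2 are optimal in the following senses.*

*(a) Let $\kappa_f,\kappa_s\ge6$. Consider the class with blocks of norm at most one, $A_{ff}$ and $\Delta$ Hurwitz, $\|A_{ff}^{-1}\|\le\kappa_f$ and $\|\Delta^{-1}\|\le\kappa_s$. For the losses $(1,0)$ and $(0,1)$, each attainable constant is at least a universal positive multiple of its counterpart in (5).*

*(b) On the class of Theorem 2 with $\kappa\ge2$, constants attainable for the loss $(1,1)$ satisfy*
$$B_x,B_y\ge\frac{\kappa^2}{\kappa+2}>\kappa-2,\qquad L_f,L_s\ge\mu^{-2}.$$

*(c) Fix any $A,\mathcal X,\mathcal Y$ with $A$ injective on $\mathcal S$, and any $C_f,C_s>0$. Every algorithm, even one that knows $A$, satisfies*
$$\liminf_{T\to\infty}\ T\sup\mathbb E\|\hat x-x^*\|^2\ge\inf_{w>0}\chi_x\,(w_fC_f+w_sC_s).$$
*The supremum is over $z^*\in\mathcal S$ with $\|z^*\|\le1$ and over the noise allowed in (7). The same holds for $y$.*

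**Remark 3.** By (c), the statistical constant of either bound in (4), optimized over $w$, is exactly minimax for each system and each pair of subspaces. To match separate bounds on $x$ and $y$, as in [1], apply Theorem 3 to the losses $(1,\delta)$ and $(\delta,1)$ with $\delta$ small, and split the budget between two runs.

Optimality of the approximation constants is in the worst case over a class, and (1) may be better on an individual problem. For a general class, $\lambda$ is specified only as a solution of the convex feasibility problem (14). We do not optimize $c$, and we do not treat Markovian noise.

## IV. Examples

### A. Synthetic Coupled Linear Systems

*Loss of projected stability.* Let $A_{ff}=-I_2$, $A_{fs}=(0,1)^\top$, $A_{sf}=-(0,1)$ and $A_{ss}=-\theta$, with $0<|\theta|\le1/2$. Take $\mathcal X=\mathbb R\times\{0\}$ and $\mathcal Y=\mathbb R$. Then $\Delta=-1-\theta$, but $\hat\Delta=-\theta$.

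For $x^*=(0,1)$ and $y^*=-1/\theta$ we have $\epsilon=1$ and $\Pi b=0$, so the projected solution is $0$. If $\theta>0$, its squared error in $y$ is $\theta^{-2}$. If $\theta<0$, iteration (1) is unstable for all step sizes. In both cases (5) gives the approximation constant $36$ for $y$.

*Dissipative systems.* Let
$$A=-\mu\begin{pmatrix}1&-t\\t&1\end{pmatrix},\qquad t^2=\kappa^2-1,\qquad \mathcal S=\mathbb R\times\{0\},\qquad z^*=(t,1).$$
Then $\|A\|=\kappa\mu$, the projected solution is $0$, and its squared error is $\kappa^2\epsilon^2$. If this matrix, with $\mu=1/\kappa$, is used as an uncoupled fast block, the constant $2B_{xx}$ printed in [1] is at most $16$. The printed bound therefore fails for $\kappa>4$.

For residual minimization, take the uncoupled fast block $-\mu\,\mathrm{diag}(1,\kappa)$, with $\mathcal X=\mathrm{span}\{(\kappa,1)\}$ and $x^*=(\kappa,-1)$. The residual is minimized at $0$, where the squared error is $\epsilon_x^2(\kappa^2+1)^2/(4\kappa^2)$. In both examples (6) gives the constant $\kappa$.

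### B. GTD with Feature Mismatch

Let $P$ be a transition matrix, $\gamma$ a discount factor and $Z=I-\gamma P$. Under uniform sampling, tabular GTD has, up to scaling, $A_{ff}=-I$, $A_{fs}=-Z$, $A_{sf}=Z^\top$ and $A_{ss}=0$. Thus $\Delta=-Z^\top Z$.

In the classical two-state example discussed in [13], both states move to state 2, and $\mathcal X=\mathcal Y$ is spanned by $\Phi=(1,2)^\top/\sqrt5$. Then $\Phi^\top Z\Phi=(5-6\gamma)/5$, and the projected value function has squared error
$$\Big(1+\frac{9\gamma^2}{(5-6\gamma)^2}\Big)\epsilon_y^2 .$$
The factor is unbounded near $\gamma=5/6$. The constants in (5) stay bounded for all $\gamma\le0.9$ and all features. As in [1], the noise levels $C_f,C_s$ are total variances and may grow with the number of states.

## Appendix

## V. Proofs of the Main Results

Part 1 compares the PR average with the solution of a perturbed projected equation. Part 2 bounds the error of that solution. Part 3 proves the lower bounds, and Part 4 turns the general lower bound into an algorithm. We write $e=\Pi z^*-z^*$, and $c$ may change from line to line.

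**Step 0: The stabilized projected equation.** Let $M=V^\top AU$ and $Q=I-\Gamma M$. Since $\delta^\top M\delta\ge\nu\|\delta\|^2$, we have $\|M^{-1}\|\le1/\nu$. For each vector $\xi$, the unique $z\in\mathcal S$ with $V^\top(F(z)+\xi)=0$ is
$$z(\xi)=\Pi z^*-UM^{-1}V^\top(Ae+\xi).\tag{8}$$
Put $z^\circ=z(0)$. Then $\|z^\circ-z^*\|\le c\epsilon$, and $\epsilon\le\|z_0-z^*\|\le c$.

By (3), $\alpha\|M\|^2\le\nu$. Therefore
$$(Q\delta)^\top\Gamma^{-1}Q\delta\le\delta^\top\Gamma^{-1}\delta-2\nu\|\delta\|^2+\alpha\|M\|^2\|\delta\|^2\le(1-\beta\nu)\,\delta^\top\Gamma^{-1}\delta .$$
It follows that $\|Q^k\|^2\le(\alpha/\beta)(1-\beta\nu)^k$, so $\sum_k\|Q^k\|^2\le c$.

### Part 1: Statistical error

Write $\hat F_k=F(z_k)+\xi_k$ and $\hat V_k=V+E_k$. Let $\bar\xi=K^{-1}\sum_{k<K}\xi_k$ and $z^\natural=z(\bar\xi)$.

**Lemma 1.** *For $J\ge c$ and any fixed pair $a\ge0$, we have $\mathbb E\bar\xi=0$ and*
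$$\mathbb E\|\bar\xi_f\|^2\le\frac{C_f}T+R_T,\qquad\mathbb E\|\bar\xi_s\|^2\le\frac{C_s}T+R_T,\qquad \mathbb E|\bar z-z^*|_a^2\le\mathbb E|z^\natural-z^*|_a^2+R_T .$$

*Proof.* **1. Bound the iterates.** Write $z_k=z^\circ+U\delta_k$ and $D_k=\mathbb E\|\delta_k\|^2$. Since $V^\top F(z_k)=M\delta_k$, the update (2) becomes
$$\delta_{k+1}=Q\delta_k-\Gamma\zeta_k,\qquad\zeta_k=V^\top\xi_k+E_k^\top\hat F_k.\tag{9}$$
The calls in the second step of a round are made within distance $\|z_0-z^*\|+1$ of $z^*$. Given $\hat F_k$ and the past, $E_k$ therefore has mean zero and second moment at most $c/J$. Both terms of $\zeta_k$ are thus martingale differences, and
$$\mathbb E\|\xi_k\|^2\le\frac{c(1+D_k)}{J^2},\qquad\mathbb E\|E_k^\top\hat F_k\|^2\le c\Big(\frac{\epsilon^2+D_k}J+\frac1{J^3}\Big).\tag{10}$$
Orthogonality of martingale differences gives
$$D_k\le\|Q^k\|^2\|\delta_0\|^2+\alpha^2\sum_{j<k}\|Q^{k-1-j}\|^2\,\mathbb E\|\zeta_j\|^2,\tag{11}$$
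where $\mathbb E\|\zeta_j\|^2\le c\,[J^{-2}+(\epsilon^2+D_j)/J]$ by (10). In particular, every $D_k$ is finite.

Take the maximum of (11) over $k\le K$, and separately its average over $k<K$. For $J\ge c$, the terms containing $D_j/J$ can be absorbed on the left. This gives
$$D_K\le c,\qquad\bar D:=\frac1K\sum_{k<K}D_k\le c\,(K^{-1}+J^{-2}+\epsilon^2).$$

**2. Telescope.** As in [1], sum (9) over $k<K$. Together with (8), this yields
$$\bar z-z^\natural=\frac1KUM^{-1}\Big[\Gamma^{-1}(\delta_0-\delta_K)-\sum_{k<K}E_k^\top\hat F_k\Big].\tag{12}$$
Let $\omega=(\epsilon^2+1/T)/J+J^4/T^2$, and note that $1/(KJ^2)=(1+(p+1)/J)/T$. By (10) and orthogonality,
$$\mathbb E\|\bar z-z^\natural\|^2\le\frac c{K^2}+\frac cK\Big(\frac{\epsilon^2+\bar D}J+\frac1{J^3}\Big)\le c\,\omega .$$

**3. Combine.** The vector $\bar\xi$ averages $KJ^2$ martingale differences. Hence it is centered, and
$$\mathbb E\|\bar\xi_f\|^2\le\frac{C_f+c(\epsilon^2+\bar D)}{KJ^2}\le\frac{C_f}T+c\,\omega .$$
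The same holds for $\bar\xi_s$. The middle expression is also at most $c/T$, so (8) gives $\mathbb E\|z^\natural-z^*\|^2\le c(\epsilon^2+1/T)$. To finish, apply
$$|u+v|_a^2\le(1+J^{-1/2})|u|_a^2+2\sqrt J\,|v|_a^2$$
with $u=z^\natural-z^*$ and $v=\bar z-z^\natural$, and use $R_T=c\sqrt J\,\omega$. ∎

*Proof of Proposition 1.* Iteration (1) is (9) with $V=-U$, $M=-\hat A$, $E_k=0$ and $K=T$. The spectral radius condition makes $\hat A$ invertible and $\sum_k\|Q^k\|^2$ finite. Then (11) gives $\sup_kD_k<\infty$, and (12) gives $\mathbb E\|\bar z-z^\natural\|^2=O(T^{-2})$.

By (8), $z^\natural-z^*=e-UNe-UGU^\top\bar\xi$. In each block, these three terms are orthogonal in mean square. Their mean squares are bounded by the three stated terms, and Cauchy–Schwarz bounds the cross term with $\bar z-z^\natural$. ∎

### Part 2: Approximation error

*Proof of Theorem 1.* Here $\langle Wv,Av\rangle=|Av|_w^2\ge\nu\|v\|^2$ on $\mathcal S$. Let $v=z^\natural-\Pi z^*$. By definition of $z^\natural$,
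$$\langle Wv,\ Av+Ae+\bar\xi\rangle=0 .$$
Cauchy–Schwarz in the norm $|\cdot|_w$ gives $|Av|_w\le|Ae+\bar\xi|_w$. Since $v_x\perp e_x$ and $\mathbb E\bar\xi=0$,
$$\mathbb E\|x^\natural-x^*\|^2\le\epsilon_x^2+\chi_x\big(|Ae|_w^2+\mathbb E|\bar\xi|_w^2\big).$$
The same argument applies to $y$, and Lemma 1 gives (4).

For (5), let $G=A^{-1}$. From $v=GAv$ we get $\|v_x\|\le\|G_{xf}\|\|(Av)_f\|+\|G_{xs}\|\|(Av)_s\|$. Hence
$$\chi_x\le\|G_{xf}\|^2/w_f+\|G_{xs}\|^2/w_s,$$
and likewise for $\chi_y$. Block inversion gives
$$G_{ys}=\Delta^{-1},\quad G_{yf}=-\Delta^{-1}A_{sf}A_{ff}^{-1},\quad G_{xs}=-A_{ff}^{-1}A_{fs}\Delta^{-1},\quad G_{xf}=A_{ff}^{-1}-A_{ff}^{-1}A_{fs}G_{yf}.$$
Their norms are at most $\kappa_s$, $\kappa_f\kappa_s$, $\kappa_f\kappa_s$ and $2\kappa_f^2\kappa_s$, respectively. Thus $\chi_x\le5\kappa_f^2\kappa_s^2$ and $\chi_y\le2\kappa_s^2$. Also $\Psi_T\le4\kappa_f^2\epsilon^2+(\kappa_f^2C_f+C_s)/T$, and (5) follows.

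For the projected margins, repeat the argument with $v=U\hat A^{-1}U^\top Av$, which holds on $\mathcal S$. ∎

*Proof of Theorem 2.* Put $\ell=\kappa\mu$. Then $\|W\|\le2$, and every vector $v$ satisfies
$$\langle Wv,Av\rangle\ge\mu\|v\|^2+\|Av\|^2/\ell .$$

First take $v=z^\circ-z^*$. Since $v-e\in\mathcal S$, we have $\langle W(v-e),Av\rangle=0$. Therefore
$$\mu\|v\|^2+\frac{\|Av\|^2}\ell\le\langle We,Av\rangle\le2\epsilon\|Av\|\le\ell\epsilon^2+\frac{\|Av\|^2}\ell .$$
This proves $\|z^\circ-z^*\|^2\le\kappa\epsilon^2$.

Next take $v=z^\natural-z^\circ$, so that $\langle Wv,Av+\bar\xi\rangle=0$. Using $\|Av\|\ge\mu\|v\|$,
$$\|Wv\|\|\bar\xi\|\ge\langle Wv,Av\rangle\ge\mu\|v\|\Big(\|v\|+\frac{\|Av\|}\ell\Big).$$
Since $\|Wv\|\le\|v\|+\|Av\|/\ell$, we obtain $\|v\|\le\|\bar\xi\|/\mu$. This $v$ is linear in $\bar\xi$, so it is centered. Thus $\mathbb E\|z^\natural-z^*\|^2\le\kappa\epsilon^2+\mathbb E\|\bar\xi\|^2/\mu^2$, and Lemma 1 gives (6). ∎

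### Part 3: Lower bounds

Let $\Pi_{\mathcal V}$ be the orthogonal projection onto
$$\mathcal V=(\mathcal X+A_{ff}\mathcal X+A_{fs}\mathcal Y)\times(\mathcal Y+A_{sf}\mathcal X+A_{ss}\mathcal Y).$$
The next lemma applies Le Cam's two-point method to a system and its reflection in $\mathcal V$.

**Lemma 2.** *Let $(B,L)$ be attainable on a closed class $\mathcal C$ for a loss $a\ge0$. For all $A\in\mathcal C$, all $\mathcal X,\mathcal Y$, all vectors $z$ and all $\eta\in(0,1]$,*
$$|z|_a^2\le(1+\eta)\,|z-\Pi z|_B^2+\frac4\eta\,|\Pi_{\mathcal V}Az|_L^2.\tag{13}$$

*Proof.* The matrix $O=2\Pi_{\mathcal V}-I$ is symmetric, orthogonal and block diagonal. It fixes $\mathcal S$ and $A\mathcal S$ pointwise. Consider two problems, specified by their matrices and roots:
$$(A_+,z_+)=(A,\ z/\sqrt T),\qquad(A_-,z_-)=(OAO,\ -Oz/\sqrt T).$$
Both matrices belong to $\mathcal C$, and they agree on $\mathcal S$. We have $\Pi z_\pm=\pm\Pi z/\sqrt T$, and the two problems have the same $\epsilon_x$ and $\epsilon_y$. With $q=\Pi_{\mathcal V}Az$ and $q'=Az-q$, their right-hand sides are $b_\pm=(q'\pm q)/\sqrt T$.

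Let $\sigma^2=(1+\eta)/\eta$. Give the $i$-th call the noise $\sigma g_iq$, where the $g_i$ are independent standard normal variables. Thus $C_f=\sigma^2\|q_f\|^2$ and $C_s=\sigma^2\|q_s\|^2$. Choose the sign $\varsigma\in\{\pm1\}$ of the problem uniformly. A call at $v\in\mathcal S$ returns
$$Av-q'/\sqrt T-\big(\varsigma/\sqrt T-\sigma g_i\big)q .$$
So the algorithm depends on $\varsigma$ only through the $T$ independent variables $\varsigma/\sqrt T-\sigma g_i$. Their sum divided by $\sqrt T$ is a sufficient statistic $Y\sim N(\varsigma,\sigma^2)$.

The posterior mean of $\varsigma$ is $h=\tanh(Y/\sigma^2)$. Since $\tanh$ is odd and 1-Lipschitz,
$$\mathbb Eh^2=\mathbb E[\varsigma h]=\mathbb E\tanh(\sigma^{-2}+g_1/\sigma)\le\sigma^{-2}.$$
The mean posterior variance of $\varsigma$ is therefore at least $1-\sigma^{-2}=1/(1+\eta)$. As $\hat z\in\mathcal S$,
$$T\,\mathbb E|\hat z-z_\varsigma|_a^2\ge|z-\Pi z|_a^2+\frac{|\Pi z|_a^2}{1+\eta}\ge\frac{|z|_a^2}{1+\eta}.$$
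For large $T$ we have $\|z_\pm\|\le1$, so (7) bounds the left side by $|z-\Pi z|_B^2+\sigma^2|q|_L^2+o(1)$. Let $T\to\infty$ and use $(1+\eta)\sigma^2\le4/\eta$. ∎

*Proof of Theorem 4.* The classes in (a) and (b) are closed. We prove (c) before (b), which uses it.

**(a)** Let $n=4$, $m=2$, $\theta_f=2/\kappa_f$ and $\theta_s=1/\kappa_s$. Define $A$ by
$$(Az)_f=\Big(-\theta_fx_1+\frac{y_1}3,\ \ -\theta_fx_2+\frac{x_4+y_2}3,\ \ -\theta_fx_3-\frac{y_2}3,\ \ -\frac{x_4}3\Big),$$
$$(Az)_s=\Big(-\theta_sy_1+\frac{x_2+x_3}3,\ \ -\frac{y_2}3\Big).$$
Since $\theta_f,\theta_s\le1/3$, every block has norm at most $2/3$. The matrix $A_{ff}$ is triangular and Hurwitz. Its inverse has diagonal $-(\theta_f^{-1},\theta_f^{-1},\theta_f^{-1},3)$ and one further nonzero entry, equal to $-\theta_f^{-1}$. Thus $\|A_{ff}^{-1}\|\le\kappa_f$.

Moreover, $A_{ff}^{-1}A_{fs}y=-(y_1,y_2,-y_2,0)/(3\theta_f)$, which $A_{sf}$ annihilates. So $\Delta=-\mathrm{diag}(\theta_s,1/3)$, and $A$ belongs to the class.

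Take $\mathcal X=\{x_3=x_4=0\}$ and $\mathcal Y=\{y_2=0\}$. Then $\mathcal V=\mathcal S$. Apply (13) with $\eta=1$ to the following four vectors, each with $x_3=0$ and $x_1=\kappa_fy_1/6$.

| $x_4$ | $y_2$ | $x_2$ | $y_1$ | Right side of (13) |
|---|---|---|---|---|
| $1$ | $0$ | $\kappa_f/6$ | $\kappa_f\kappa_s/18$ | $2B_x$ |
| $0$ | $1$ | $\kappa_f/6$ | $\kappa_f\kappa_s/18$ | $2B_y$ |
| $0$ | $0$ | $\kappa_f/6$ | $\kappa_f\kappa_s/18$ | $4L_f/9$ |
| $0$ | $0$ | $0$ | $\kappa_s$ | $4L_s$ |

The left side is at least $y_1^2$ for the loss $(0,1)$, and at least $\kappa_f^2y_1^2/36$ for the loss $(1,0)$. These are the eight orders in (5).

**(c)** Maximize $\mathbb E\|\zeta_x\|^2$ over centered Gaussian vectors $\zeta$ in $\mathcal S$, subject to
$$\mathbb E\|(A\zeta)_f\|^2\le C_f,\qquad\mathbb E\|(A\zeta)_s\|^2\le C_s .$$
This is a strictly feasible semidefinite program in the covariance of $\zeta$, with a compact feasible set. By strong duality, its value $L^*$ is the minimum of $w_fC_f+w_sC_s$ over those $w\ge0$ with $\|v_x\|^2\le|Av|_w^2$ on $\mathcal S$. Slightly increasing both entries of a minimizer gives $w>0$ with $\chi_x\le1$. Hence $L^*\ge\inf_{w>0}\chi_x(w_fC_f+w_sC_s)$.

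Let the noise be $A\zeta_i$, where the $\zeta_i$ are independent copies of a maximizer. A call at $v$ returns $Av-A(z^*-\zeta_i)$. Any algorithm is therefore an estimator based on the Gaussian sample $(z^*-\zeta_i)_{i\le T}$.

Restrict $z^*$ to the unit ball in the range of the covariance. In this Gaussian location model, the local asymptotic minimax theorem [22, Theorem 8.11] says that no estimator has asymptotically smaller maximal quadratic risk than the sample mean. For the $x$-block that risk is $L^*/T$. The proof for $y$ is identical.

**(b)** Put $\vartheta=\kappa^2/(\kappa+2)\ge1$ and $t=\sqrt{\vartheta-1}$. With $n=m=1$, let
$$A=-\mu H,\qquad H=\begin{pmatrix}2&-2t\\0&\vartheta\end{pmatrix}.$$
This matrix is dissipative with margin $\mu$, because
$$\frac{H+H^\top}2-I=\begin{pmatrix}1&-t\\-t&t^2\end{pmatrix}\succeq0 .$$
The singular values $s_1\ge s_2$ of $H$ satisfy $s_1s_2=2\vartheta$ and $s_1^2+s_2^2=4\vartheta+\vartheta^2$. So $s_1-s_2=\vartheta$, which gives $\vartheta=s_1^2/(s_1+2)$ and hence $s_1=\kappa$. Thus $A$ belongs to the class.

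Take $\mathcal X=\mathbb R$, $\mathcal Y=\{0\}$ and $z=(t,1)$. Then $\mathcal V=\mathcal S$, $\Pi_{\mathcal V}Az=0$ and $\|z\|^2=\vartheta$. Letting $\eta\to0$ in (13) gives $B_x\ge\vartheta$.

Part (c), with $A=-\mu I$ and the same subspaces, gives $L_fC_f+L_sC_s\ge C_f/\mu^2$ for all $C_f,C_s>0$. So $L_f\ge\mu^{-2}$. Exchanging the two blocks gives the bounds on $B_y$ and $L_s$. ∎

### Part 4: From the lower bound to an algorithm

*Proof of Theorem 3.* **1. Form a convex cone.** Consider all tuples $(A,v,e,\xi)$ in which $A\in\mathcal C$ and $v,e,\xi$ are block vectors of matching size, with $v_x\perp e_x$ and $v_y\perp e_y$. For each tuple put $\rho=A(v+e)+\xi$ and
$$\varphi=\big(\langle v_x,\rho_f\rangle,\ \langle v_y,\rho_s\rangle,\ \langle A_{ff}v_x,\rho_f\rangle,\ \langle A_{fs}v_y,\rho_f\rangle,\ \langle A_{sf}v_x,\rho_s\rangle,\ \langle A_{ss}v_y,\rho_s\rangle\big),$$
$$\tau=|v+e|_a^2-(1+\eta)|e|_B^2-\frac4\eta|\xi|_L^2 .$$
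For every $\lambda$ we have $\lambda^\top\varphi=\langle Wv,\rho\rangle$.

Let $\mathcal K\subset\mathbb R^7$ be the set of all resulting pairs $(\varphi,\tau)$. Multiplying $v,e,\xi$ by $\sqrt t$ multiplies the pair by $t$. Taking the direct sum of two tuples adds their pairs. Hence $\mathcal K$ is a convex cone.

**2. Apply the lower bound.** Suppose that $\varphi=0$. Take $\mathcal X=\mathrm{span}\{v_x\}$, $\mathcal Y=\mathrm{span}\{v_y\}$ and $z=v+e$. Then $\Pi z=v$, and $\varphi=0$ says exactly that $\rho\perp\mathcal V$. So $\Pi_{\mathcal V}Az=-\Pi_{\mathcal V}\xi$. As $\Pi_{\mathcal V}$ is block diagonal, $|\Pi_{\mathcal V}Az|_L\le|\xi|_L$. Lemma 2 now gives $\tau\le0$.

**3. Find the multipliers.** Replacing $\xi$ by $-2A(v+e)-\xi$ changes $\varphi$ to $-\varphi$. The set $\mathcal P$ of attained values of $\varphi$ is thus a symmetric convex cone, that is, a subspace. On $\mathcal P$ define
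$$\Lambda(\varphi)=\sup\{\tau:(\varphi,\tau)\in\mathcal K\}.$$
If $(\varphi,\tau)$ and $(-\varphi,\tau')$ lie in $\mathcal K$, then $\tau+\tau'\le0$ by steps 1 and 2. So $\Lambda$ is finite, and $\Lambda(0)=0$. It is concave because $\mathcal K$ is convex.

A finite concave function on a subspace has a supergradient $\lambda$ at $0$. Thus $\tau\le\lambda^\top\varphi$ on $\mathcal K$. In other words, every tuple satisfies
$$|v+e|_a^2\le(1+\eta)|e|_B^2+\frac4\eta|\xi|_L^2+\big\langle Wv,\ A(v+e)+\xi\big\rangle.\tag{14}$$

**Conclusion.** Setting $e=\xi=0$ in (14) gives $\langle Wv,Av\rangle\ge|v|_a^2$. So Step 0 and Lemma 1 apply with $\nu=\min(a_1,a_2)$.

Now take $v=z^\natural-\Pi z^*$, $e=\Pi z^*-z^*$ and $\xi=\bar\xi$. The last term of (14) vanishes by the definition of $z^\natural$, leaving
$$|z^\natural-z^*|_a^2\le(1+\eta)(B_x\epsilon_x^2+B_y\epsilon_y^2)+\frac4\eta|\bar\xi|_L^2 .$$
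Taking expectations and applying Lemma 1 proves Theorem 3. ∎
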